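# Worst-Case Oracle Rates for Group Factorized Interaction Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how slowly the factors of the Group Factorized High order Interactions Model (Group FHIM) can be learned when their group support is known and identifies them. For logistic regression with $K$ factors, a fixed number of features and a nondegenerate design, the worst-case local rate is $n^{-1/(2\ell)}$ with $\ell=2^{\Theta(K^2)}$. The upper bound on $\ell$ does not depend on the number of features. The lower bound holds for every $K\ge 63$ and every partition into at least $K^2$ groups, and it applies to all estimators in the local minimax sense. With Gaussian features, the same examples have the rate $n^{-1/2}$ if self-interactions are kept in the model. We also give a tuning condition under which a sparsistent local minimizer exists. Our examples show that its exponent is sharp, and that the usual oracle tuning conditions do not suffice.

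## 1 Introduction

Factorized interaction models are attractive because their factors can be interpreted: a factor says which groups of genes or sequence positions act together, and with what weights. Such an interpretation needs accurate estimates of the factors themselves. Purushotham, Min, Kuo and Gerstein [10] introduced Group FHIM, whose interaction matrix is a sum of $K$ group-sparse rank-one matrices with the diagonal removed. Assuming a positive definite Fisher information matrix, they obtain a $\sqrt n$-consistent local minimizer. Assuming also sparsistency, whose proof they leave open, they obtain the oracle property.

For $K\ge2$ the information matrix is never positive definite, since the factors can be rotated. The group support is what can remove this ambiguity. It is therefore natural to ask how much of the theory survives if we assume only that the true support identifies the factors.

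In this paper, we answer this question for logistic regression with a fixed number of features and a nondegenerate design. The answer depends on the *order* $\ell$ of the true factors, which measures how closely other factors with the same support can imitate their interactions.

We make four contributions: (1) We prove that locally identified factors have order at most $27^{K^2}+1$, however many features there are; (2) For $K\ge63$ and at least $K^2$ groups, we construct factors that their support identifies globally up to sign and whose order is exactly $2^{\lfloor (K-1)/62\rfloor^2}$; (3) We show that in these examples the local minimax rate is $n^{-1/(2\ell)}$, even when the support is given and rotations are ignored; (4) We prove sparsistency under a strengthened tuning condition, and show that it can fail under the tuning conditions of [10].

## 2 Related Work

The theory of FHIM [11] and Group FHIM [10] follows the oracle analysis of Fan and Li [4] and Zou [18]. Yoshida and Yoshida [17] extend this analysis to models that are identified only after restriction to the true support. Their condition [H2](b) requires linear separation on the support, which is order one in our terminology. Rotnitzky et al. [12] derive rates $n^{-1/(2\ell)}$ and limit laws for likelihoods whose information matrix has corank one. Our limit law is a penalized instance of that behavior. These general results do not say which orders a given model can have.

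In factor analysis, it is known that an identified model can have a singular Jacobian [13, 9], and weak identification has been studied in detail for one or two factors [2]. Ye and Yau [16] use a finite Łojasiewicz exponent to obtain rates in CP-factor models. Tunçel, Vavasis and Xu [15] encode polynomial systems in low-rank plus diagonal decompositions to prove computational hardness. For two-layer matrix factorization without zero restrictions, the worst-case Kurdyka–Łojasiewicz exponent is $3/4$, independently of the width [3]. We know of no earlier result giving the worst-case growth of the order with the number of factors under zero restrictions.

Our upper bound combines a dimension reduction with a theorem of Gwoździewicz [5]. Our lower bound starts from the classical chain of repeated powers (see Kollár [6]). Spending one factor on each squaring would give only $2^{O(K)}$. We fit $\Omega(K^2)$ squarings into one matrix product, using the standard $q$-commutation of a shift and a diagonal matrix [8]. This is related in spirit to Strassen's degeneration of matrix multiplication into quadratically many independent products [14]. We then enforce the resulting equations by zero restrictions alone. Our use of repeated rows follows Anderson and Rubin [1].

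Section 3 fixes the notation and defines the order. Section 4 gives the construction, section 5 states the theorems, and section 6 concludes. The theorems are proved in the Supplementary Materials at the end.

## 3 Notations and Problem Formulation

Norms are Euclidean or Frobenius unless stated otherwise. Let $\mathcal G$ be a partition of the $p$ features into groups. The columns $a_1,\dots,a_K$ of $A\in\mathbb R^{p\times K}$ are the factors. Let $W(A)=AA^T$, and let $W_{OD}(A)$ be this matrix with its diagonal set to zero. For $\theta=(\beta_0,\beta,A)$ and $y\in\{-1,1\}$, the model is

$$P_\theta(y\mid X)=\frac1{1+\exp\big(-y(\beta_0+\beta^TX+X^TW_{OD}(A)X)\big)}.\tag{3.1}$$

It depends on $\theta$ through $\eta(\theta)=(\beta_0,\beta,W_{OD}(A))$. The *blocks* $\theta_h$ of $\theta$ are the restrictions of $\beta,a_1,\dots,a_K$ to the groups. With $L_n$ the average negative log-likelihood of $n$ samples, the Group FHIM objective is

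$$\mathcal Q_n(\theta)=L_n(\eta(\theta))+\sum_h\lambda_h\|\theta_h\|.\tag{3.2}$$

Stars denote true values. A block is *active* if $\theta_h^*\ne0$. Let $\Theta_{\mathcal S}$ and $\mathcal S$ be the linear spaces of those $\theta$ and $A$, respectively, that vanish on all inactive blocks.

We call $A^*$ *locally identified* if it is an isolated solution in $\mathcal S$ of $W_{OD}(A)=W_{OD}(A^*)$. We call it *identified* if all solutions in $\mathcal S$ agree with $A^*$ up to the signs of the columns. The *order* of $A^*$ is the infimum of the $\ell\ge1$ such that, for some $C$,

$$\|A-A^*\|^{\ell}\le C\,\|W_{OD}(A)-W_{OD}(A^*)\|\quad\text{for all }A\in\mathcal S\text{ near }A^*.\tag{3.3}$$

Positive constants $c,C$ may depend on the true model but not on $n$.

**Remark.** For every skew-symmetric $\Omega$, the derivative of $W_{OD}$ at $A^*$ vanishes in the direction $A^*\Omega$. If $K\ge2$, one such direction is nonzero unless $A^*=0$, in which case the whole derivative vanishes. Thus the information condition (R2) of [10] fails for $K\ge2$. Our examples limit the extensions of the theorems in [10], and do not contradict them as stated.

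## 4 Slowly Identified Factors

Here we construct factors of order $2^{m^2}$ with $K=O(m)$.

To treat exact and approximate solutions together, we solve equations over the rings $R_r=\mathbb R[s]/(s^r)$. The case $r=1$ gives real solutions, $r=2$ gives the kernel of the Jacobian, and general $r$ gives curves along which the equations hold up to $O(s^r)$. An element of $R_r$ with nonzero constant term is invertible. An element with positive constant term has exactly two square roots, and we use the one with positive constant term. Hence Gram–Schmidt applies to vectors whose constant terms are linearly independent. Subspaces are extended to $R_r$ through their defining equations.

We say that a polynomial system has *type* $\ell\ge2$ if there is a vector of real power series $\gamma(t)$, with $\gamma'(0)\ne0$, such that for every $r$ its solutions over $R_r$ are exactly the points $\gamma(t)$ with $t\in R_r$ and $t^\ell=0$. Such a system has exactly one real solution.

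### 4.1 Many Squarings in One Matrix Product

Fix $m\ge1$, and put $N=m^2$ and $J=6m$. Take variables $x_{ab}$ for $m\le a<2m$ and $0\le b<m$, and list them lexicographically as $x_1,\dots,x_N$. Define

$$P_a(\zeta)=\sum_bx_{ab}\zeta^b,\qquad \Phi_a(\zeta)=\sum_{a'+a''=2a}P_{a'}(2^{a''}\zeta)\,P_{a''}(\zeta).$$

Let $Y(x)$ be the $J\times J$ matrix with $Y_{j+a,j}=P_a(2^j)$ for $m\le a<2m$, and with all other entries zero. Multiplying out gives

$$(Y(x)^2)_{j+2a,j}=\Phi_a(2^j)\qquad(1\le j\le J-2a).\tag{4.4}$$

If $(a,b)$ is the $i$-th pair, let $\phi_i(x)$ be $2^{-ab}$ times the coefficient of $\zeta^{2b}$ in $\Phi_a$. The contributing products $x_{a'b'}x_{a''b''}$ satisfy $(a',b')+(a'',b'')=2(a,b)$. These two pairs either both equal $(a,b)$ or lie on opposite sides of it in the lexicographic order. Therefore

$$\phi_i(x)=x_i^2+\sum_{j<i<k}\kappa_{ijk}\,x_jx_k$$

for constants $\kappa_{ijk}$. With the convention $x_{N+1}=0$, consider the system

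$$x_{i+1}=\phi_i(x),\qquad i=1,\dots,N.\tag{4.5}$$

**Lemma 4.1.** *System (4.5) has type $2^N$, with $\gamma_1(t)=t$ and $\gamma_i(t)=t^{2^{i-1}}(1+O(t))$.*

*Proof.* If $x_k=0$ for all $k>i$, equation $i$ reads $x_i^2=0$. By backward induction the only real solution is zero, so every solution over $R_r$ has zero constant term.

At the origin, the first $N-1$ equations have the identity as their Jacobian in $x_2,\dots,x_N$. By the implicit function theorem they are equivalent, for such solutions, to $x=\gamma(x_1)$ for a unique power series $\gamma$ with $\gamma_1(t)=t$.

To find its leading terms, substitute $x_i=t^{2^{i-1}}\bar x_i$ with $\bar x_1=1$, and divide equation $i$ by $t^{2^i}$. Since $2^{j-1}+2^{k-1}>2^i$ for $k>i$, we get polynomial equations $\bar x_{i+1}=\bar x_i^2+O(t)$. At $t=0$ they have the solution $(1,\dots,1)$, with a unit triangular Jacobian. A second use of the implicit function theorem gives $\bar x_i=1+O(t)$. The last equation, $x_N^2=0$, is then equivalent to $t^{2^N}=0$. ∎

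### 4.2 Reduction to Orthogonal Vectors

A zero restriction constrains a single factor, and different factors will be coupled only through orthogonality. We now put (4.5) in this form, using $O(m)$ vectors in dimension $O(m)$.

**Lemma 4.2.** *Let $M=14m$ and $d\ge34m+1$. There are affine subspaces $E_1,\dots,E_M\subset\mathbb R^d$, none containing $0$, such that the system*

$$z_k\in E_k,\qquad\langle z_k,z_l\rangle=0\quad(k\ne l)\tag{4.6}$$

*has type $2^{m^2}$. Along its series $z(t)$, some $\|z_k(t)\|^2$ has nonzero derivative at $0$.*

*Proof.* Let $Y,Y'$ be unknown $J\times J$ matrices supported on the band $m\le i-j<2m$. Let $Z$ be an unknown matrix supported on $2m\le i-j<4m$.

A *test* is a homogeneous linear system in entries of $Y$ and $Z$ that have pairwise distinct column indices. For each $m\le a<2m$ we use two tests.

- The first requires the entries $Y_{j+a,j}$, $j\le J-a$, to be the values at $2^j$ of a polynomial of degree less than $m$.
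- The second reads $Z_{j+2a,j}$ for $j\le2m$, then $Y_{j+a,j}$ for $2m<j\le3m$, and, if $a<2m-1$, also $Y_{j+a+1,j}$ for $3m<j\le4m$. It interpolates these lists at the nodes $2^j$ and treats the resulting polynomials as $\Phi_a,P_a,P_{a+1}$. It imposes the $m$ equations of (4.5) indexed by $(a,0),\dots,(a,m-1)$, which are linear in the coefficients of these polynomials.

Suppose $Z=Y^2$. By (4.4), and since $\deg\Phi_a<2m$, all $2m$ tests hold exactly when $Y=Y(x)$ for a solution $x$ of (4.5).

Let $\Lambda_{ij}$ be the entry that test $i$ reads in column $j$, or zero if there is none. Test $i$ says that row $i$ of $\Lambda$ lies in a fixed subspace $T_i\subset\mathbb R^J$. Write $\varepsilon_i$ for standard basis vectors. In $\mathbb R^J\oplus\mathbb R^{2m}\oplus\mathbb R^J\oplus\mathbb R^J\oplus\mathbb R$ define

$$\begin{aligned}
u_i&=(\varepsilon_i,\ 0,\ Y'^T\varepsilon_i,\ 0,\ 0),&&i\le J,\\
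u_{J+i}&=(0,\ \varepsilon_i,\ 0,\ \pi_i,\ 0),&&i\le2m,\\
v_j&=(-(Y+Z)\varepsilon_j,\ -\Lambda\varepsilon_j,\ (I+Y)\varepsilon_j,\ \varepsilon_j,\ \chi_j),&&j\le J.
\end{aligned}$$

Here $\pi_i\in T_i$ is unknown, $\chi_1=1+Y_{m+1,1}$, and $\chi_j=0$ for $j>1$. No two of these $14m$ vectors share an unknown, so they range independently over affine subspaces. None of the subspaces contains $0$. We have

$$\langle u_i,v_j\rangle=(Y'-Y+Y'Y-Z)_{ij},\qquad\langle u_{J+i},v_j\rangle=\pi_{ij}-\Lambda_{ij}.$$

The matrices $Y'-Y$ and $Y'Y-Z$ are supported on disjoint bands. So these inner products vanish exactly when $Y'=Y$, $Z=Y^2$ and each $\pi_i$ is row $i$ of $\Lambda$. The last requirement enforces the tests.

To make the $u_i$ orthogonal to each other, append to them, in $8m$ new coordinates, the columns of an unknown unit upper triangular matrix $\Delta$. Orthogonality becomes

$$\Delta_{ij}=-\langle u_i,u_j\rangle-\sum_{k<i}\Delta_{ki}\Delta_{kj}\qquad(i<j).$$

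This determines $\Delta$ polynomially and imposes nothing else. Treat the $v_j$ likewise in $6m$ further coordinates. We have used $34m+1$ coordinates, and we pad with zeros up to $d$.

The solutions are now polynomial functions of the solutions $x$ of (4.5), and $x$ can be recovered from them linearly. So the type is $2^{m^2}$. Finally $Y_{m+1,1}=P_m(2)=t+O(t^2)$, and the extended vector $v_1$ has squared norm $4+2t+O(t^2)$. ∎

### 4.3 The Factor Matrix

Let $K\ge63$, $m=\lfloor(K-1)/62\rfloor$, $M=14m$ and $d=K-2M\ge34m+1$. Take $E_k$ from Lemma 4.2, and let $z^*$ be the real solution of (4.6). With orthonormal vectors $e_k,c_k$, write

$$\mathbb R^K=H\oplus\operatorname{span}(c_1,\dots,c_M),\qquad H=\mathbb R^d\oplus\operatorname{span}(e_1,\dots,e_M).$$

Let $V_k\subset H$ be the linear span of $E_k+e_k$. For a solution $z$ of (4.6), put $\rho_k=\|z_k\|$, and let $q_k,q_k'$ be the normalizations of

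$$z_k+e_k+\rho_kc_k,\qquad 2\rho_k^2e_k-z_k-\rho_kc_k.\tag{4.7}$$

These $2M$ vectors are orthonormal, and $e_k\in\operatorname{span}(q_k,q_k')$. At $z^*$ their orthogonal complement is

$$\mathcal N=\Big\{v-\sum_k\frac{\langle v,z_k^*\rangle}{\rho_k^*}\,c_k:\ v\in\mathbb R^d\Big\}.$$

Choose an orthonormal basis $\nu_1^*,\dots,\nu_d^*$ of $\mathcal N$ whose $\mathbb R^d$-components $v$ satisfy $\langle v,z_k^*\rangle\ne0$ and $v\notin E_k-E_k$ for every $k$. Almost every orthonormal basis does, since only finitely many proper subspaces are excluded. Let $Q^*$ be the orthogonal matrix with columns $q_k^*,q_k'^*,\nu_i^*$.

For $\rho=(\rho_1,\dots,\rho_M)$, let $B(\rho)$ have the rows in Table 1, and set

$$A^*=B(\rho^*)Q^*.$$

| Type | Rows of $B(\rho)$ | Columns in which the row of $A^*$ is zero |
|---|---|---|
| B1 | three copies of a basis of $H$ | none |
| B2 | a basis of $H\cap V_k^\perp$, for each $k$ | $q_k$ |
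| B3 | $w_i\in H$ whose projection on $\mathcal N$ is $\nu_1^*+\dots+\nu_i^*$, for $i\le d$ | $\nu_j$ for $j>i$ |
| B4 | $e_k$ | all except $q_k,q_k'$ |
| B5 | $f_k=e_k-c_k/\rho_k$ | all $q_l$, and $q_l'$ for $l\ne k$ |
| B6 | $f_k'=e_k/2+\rho_kc_k$ | all $q_l'$, and $q_l$ for $l\ne k$ |

Table 1: Features of the construction.

An oracle would know every zero of $A^*$, so we must choose the rows to have *exactly* the listed zeros.

- For B1 a generic basis works, since every column of $Q^*$ has a nonzero $H$-component.
- For B2 a generic basis works provided $q_k^*$ is the only column whose $H$-component lies in $V_k$. The columns $q_l^*,q_l'^*$ with $l\ne k$ are excluded by their $e_l$-coordinate. The column $q_k'^*$ is excluded because otherwise $e_k\in V_k$, which means $0\in E_k$. The $\nu_i^*$ are excluded by their choice.
- For B3, the projection from $H$ to $\mathcal N$ is onto. Adding a generic combination of the $e_k$ to $w_i$ preserves its projection and makes its inner products with all $q_k^*,q_k'^*$ nonzero.
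- For B4–B6 the pattern follows from (4.7), together with $\langle e_k,\nu_i^*\rangle=0$ and $\langle c_k,\nu_i^*\rangle\ne0$.

There are at most $(M+4)K\le K^2$ rows. Given a partition with at least $K^2$ groups, place these rows in distinct groups, and give every other feature a zero row in $B(\rho)$.

**Lemma 4.3.** *Over $R_r$, a $p\times K$ matrix $A$ satisfies $W_{OD}(A)=W_{OD}(A^*)$ if and only if $A=B(\rho)Q$, where $Q^TQ=I$ and each $\rho_k$ has positive constant term.*

*Proof.* Inner products of distinct rows of $B(\rho)$ do not depend on $\rho$, which gives one direction.

Conversely, let $A_1,A_2,A_3$ be the blocks of $A$ in the positions of the three copies of the basis $B_1$. Let $F,F'$ be its blocks of types B5 and B6. The $K\times K$ product $\binom{A_3}{F}\binom{A_1}{F'}^T$ consists of off-diagonal entries of $AA^T$. It therefore equals the corresponding product for $B(\rho^*)$, which is invertible. Hence a vector is determined by its inner products with the rows of $\binom{A_3}{F}$.

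This gives $A_1=A_2$, and by symmetry $A_1=A_3$. It also shows that each row of type B2–B4, and each padding row, is the same combination of the rows of $A_1$ as it is of the rows of $B_1$.

Now $A_1A_1^T=A_1A_2^T=B_1B_1^T$. After an orthogonal change of coordinates we may therefore assume $A_1=B_1$. The rows of $F$ and $F'$ are then $e_k+g_k$ and $e_k/2+g_k'$, with $g_k,g_k'\in H^\perp$ and

$$\langle g_k,g_l'\rangle=-\delta_{kl},\qquad\langle g_k',g_l'\rangle=0\quad(k\ne l).$$

In particular $g_k'$ has nonzero constant term. Put $\rho_k=\|g_k'\|$. The vectors $g_k'/\rho_k$ form an orthonormal basis of $H^\perp$, which a further orthogonal map sends to the $c_k$. Then $g_k=-c_k/\rho_k$. ∎

For a solution $z$ of (4.6), let $Q(z)$ be obtained by Gram–Schmidt from the vectors (4.7) followed by $w_1,\dots,w_d$. Put $A(z)=B(\rho)Q(z)$ with $\rho_k=\|z_k\|$. This formula is analytic near $z^*$, and $A(z^*)=A^*$.

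**Lemma 4.4.** *Over $R_r$, the solutions $A\in\mathcal S$ of $W_{OD}(A)=W_{OD}(A^*)$ are, up to column signs, exactly the matrices $A(z)$ with $z$ solving (4.6).*

*Proof.* Each $A(z)$ has the zeros of Table 1, and is a solution by Lemma 4.3.

Conversely, let $A=B(\rho)Q\in\mathcal S$, and call the columns of $Q$ again $q_k,q_k',\nu_i$. Fix $k$ and put $\tau=\langle e_k,q_k\rangle$. By B2, the $H$-component of $q_k$ lies in $V_k$. By B5, $\langle c_l,q_k\rangle=\rho_l\langle e_l,q_k\rangle$, which is $\rho_k\tau$ for $l=k$ and zero otherwise.

The rows of $A$ belonging to $e_k$ and $f_k'$ can both be nonzero only in column $q_k$. Hence

$$\tfrac12=\langle e_k,f_k'\rangle=\langle e_k,q_k\rangle\langle f_k',q_k\rangle=\tau^2\big(\tfrac12+\rho_k^2\big).$$

So $\tau$ is invertible, and $q_k=\tau(z_k+e_k+\rho_kc_k)$ for some $z_k\in E_k$. The equation $\|q_k\|^2=1$ now gives $\rho_k=\|z_k\|$. Orthogonality of the $q_k$ gives (4.6).

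By B4, $e_k=\tau q_k+\sigma q_k'$, where $\sigma^2=1-\tau^2=2\rho_k^2\tau^2$ is invertible. Thus $q_k'$ is given by (4.7) up to sign. By B3, $w_i$ lies in the span of all the $q_k,q_k'$ and $\nu_1,\dots,\nu_i$. Thus the $\nu_i$ are the Gram–Schmidt vectors up to sign. ∎

**Remark.** The pair $f_k,f_k'$ is where the missing diagonal enters. Its inner product does not depend on $\rho_k$, whereas the diagonal entry of $W(A(z))$ at $f_k'$ is

$$\tfrac14+\|z_k\|^2.\tag{4.8}$$

## 5 Theoretical Properties

We first bound the order, and then draw the statistical consequences.

**Problem Setup:** The samples are i.i.d. from (3.1), with $p$ and $K$ fixed. We assume a nondegenerate design:

**(D)** $X$ has finite fourth moments, and the variables $1$, $X_i$ and $X_iX_j$ $(i<j)$ are linearly independent in $L^2$.

Standard Gaussian features and independent random signs both satisfy (D). The weights $\lambda_h\ge0$ are deterministic and depend on $n$. As in [10], $a_n$ is the largest weight of an active block and $b_n$ is the smallest weight of an inactive block. Let $\hat\theta_n$ minimize $\mathcal Q_n$ over a sufficiently small fixed closed ball of $\Theta_{\mathcal S}$ centered at $\theta^*$.

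**Theorem 5.1.** *(i) Every locally identified $A^*\in\mathbb R^{p\times K}$ satisfies (3.3) with $\ell=27^{K^2}+1$.*

*(ii) Let $K\ge63$, and let $\mathcal G$ have at least $K^2$ groups. The matrix $A^*$ of section 4.3 is identified, has order exactly*
$$\ell=2^{\lfloor(K-1)/62\rfloor^2},$$
*and satisfies (3.3) with this $\ell$. The derivative of $W$ at $A^*$ is injective on $\mathcal S$.*

**Remark.** The largest order is therefore $2^{\Theta(K^2)}$ once there are at least $K^2$ groups. Part (i) holds for any linear space $\mathcal S$ containing $A^*$, so it also covers supports built from overlapping groups. The last claim of (ii) isolates the effect of deleting the diagonal. With Gaussian features and $W$ in place of $W_{OD}$, the same factors have positive definite Fisher information on their support, and the usual $n^{-1/2}$ rate.

### 5.1 Rates of Convergence when $n\to\infty$

**Theorem 5.2.** *Assume (D) and (3.3). Suppose that $a_n\to0$, $\sqrt n\,b_n\to\infty$ and*

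$$a_n=o\big(b_n^{\,2-1/\ell}\big).\tag{5.9}$$

*Then, with probability tending to one, $\hat\theta_n$ is a local minimizer of $\mathcal Q_n$ over the whole parameter space, and its nonzero blocks are exactly the active ones. With $\delta_n=n^{-1/2}+a_n^{\ell/(2\ell-1)}$,*

$$\|\eta(\hat\theta_n)-\eta^*\|=O_P(\delta_n),\qquad\|\hat\theta_n-\theta^*\|=O_P(\delta_n^{1/\ell}).$$

**Remark.** If $a_n=O(n^{-1}\log n)$, the scale proposed in [10], then (5.9) follows from $\sqrt n\,b_n\to\infty$. The interactions $W_{OD}$ are then estimated at the rate $n^{-1/2}$, and the factors at the rate $n^{-1/(2\ell)}$. The next theorem shows that the latter cannot be improved.

**Theorem 5.3.** *Assume (D). Let $A^*$ and $\ell$ be as in Theorem 5.1(ii), with any $\beta_0^*,\beta^*$.*

*(i) There are $c>0$ and parameters $\theta_n\to\theta^*$, with the same active blocks as $\theta^*$, such that for all large $n$ and every estimator $\tilde A$,*

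$$\max_{\theta\in\{\theta^*,\theta_n\}}P_\theta\Big(\min_{Q^TQ=I}\|\tilde AQ-A\|\ge c\,n^{-1/(2\ell)}\Big)\ge\frac14 .$$

*(ii) If $a_n=O(n^{-1}\log n)$, then under $\theta^*$*

$$n^{1/(2\ell)}\|\hat\theta_n-\theta^*\|\to_d\kappa\,\max(\xi,0)^{1/\ell},$$

*where $\kappa>0$ is a constant and $\xi$ is standard normal.*

**Remark.** Part (i) applies to estimators that are told the support. The alternatives $\theta_n$ are contiguous to $\theta^*$, so the estimator in part (ii) attains the rate at both points. Part (ii) shows that this estimator is slow at the fixed, identified truth. It includes the oracle maximum likelihood estimator, for which $a_n=0$.

### 5.2 Failure of Sparsistency

**Theorem 5.4.** *Assume (D), and let $A^*$ and $\ell$ be as in Theorem 5.1(ii). There are constants $\omega_h\in\{1/2,1\}$, with maximum $1$, and a neighborhood $U$ of $\theta^*$ with the following property. Put $\lambda_h=\omega_ha_n$ on active blocks and $\lambda_h=b_n$ on inactive blocks. If $a_n\le b_n\to0$, $\sqrt n\,b_n\to\infty$ and*

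$$a_n/b_n^{\,2-1/\ell}\to\infty,$$

*then, with probability tending to one, no local minimizer of $\mathcal Q_n$ in $U$ vanishes on all inactive blocks.*

**Remark.** The exponent in (5.9) is thus sharp. The choice $a_n=n^{-0.55}$, $b_n=n^{-0.45}$ satisfies the conditions $\sqrt n\,a_n\to0$ and $\sqrt n\,b_n\to\infty$ of [10], yet it falls under Theorem 5.4. When $b_n\to0$ and $\sqrt n\,b_n\to\infty$, the condition $a_n=O(b_n^2)$ suffices for every locally identified model, and no smaller exponent suffices for all $K$.

**Note.** The proofs are in the Supplementary Materials.

## 6 Conclusions

We have shown that when the support is only assumed to identify the factors, the worst-case oracle rate of logistic Group FHIM is $n^{-2^{-\Theta(K^2)}}$, and sparsistency needs a wider gap between the tuning parameters than the regular theory suggests. With suitable tuning, prediction keeps the parametric rate. The loss falls on the interpretation of the factors.

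Our examples are specially constructed, and we make no claim about typical factors. Three questions remain: (i) What is the constant in the exponent $\Theta(K^2)$? (ii) Do $O(K)$ features suffice for the lower bound? (iii) Does the lower bound persist if the true factorization must also be the sparsest one, which we have not required?

## References

[1] T. W. Anderson and H. Rubin. Statistical inference in factor analysis. In *Proceedings of the Third Berkeley Symposium*, volume 5, 1956.

[2] G. Cox. Weak identification in low-dimensional factor models with one or two factors. arXiv:2211.00329.

[3] A. Elhishi, C. Roux, and A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289.

[4] J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 2001.

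[5] J. Gwoździewicz. The Łojasiewicz exponent of an analytic function at an isolated zero. *Commentarii Mathematici Helvetici*, 74:364–375, 1999.

[6] J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica*, 38, 1999.

[7] L. Le Cam. Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, 1, 1973.

[8] Yu. I. Manin. *Quantum Groups and Non-Commutative Geometry*. CRM, Montréal, 1988.

[9] D. L. Oberski. Rank-deficiencies in a reduced information latent variable model. arXiv:1911.00770.

[10] S. Purushotham, M. R. Min, C.-C. J. Kuo, and M. Gerstein. Knowledge based factorized high order sparse learning models.

[11] S. Purushotham, M. R. Min, C.-C. J. Kuo, and R. Ostroff. Factorized sparse learning models with interpretable high order feature interactions. In *KDD*, 2014.

[12] A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli*, 6, 2000.

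[13] A. Shapiro and M. W. Browne. On the investigation of local identifiability: a counterexample. *Psychometrika*, 48, 1983.

[14] V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376, 1987.

[15] L. Tunçel, S. A. Vavasis, and J. Xu. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.

[16] H. Ye and C. Y. Yau. Identification problem and quasi-maximum likelihood estimation for matrix-variate CP-factor models. arXiv:2609.20910.

[17] J. Yoshida and N. Yoshida. Penalized estimation for non-identifiable models. arXiv:2301.09131.

[18] H. Zou. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101:1418–1429, 2006.

## Supplementary Materials

### A Proof of Theorem 5.1(i)

We use the following theorem of Gwoździewicz [5]: if a real polynomial $f$ in $D$ variables has an isolated real zero at $0$, then $|f(x)|\ge c\|x\|^{(\deg f-1)^D+1}$ near $0$. The task is to reduce to $D\le3K^2$.

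Let $A\in\mathcal S$ be near $A^*$, and put $\epsilon=\|W_{OD}(A)-W_{OD}(A^*)\|$. The matrix $E=AA^T-A^*A^{*T}$ has rank at most $2K$ and lies within $\epsilon$ of its diagonal part. By Weyl's inequality, the $(2K+1)$-th singular value of that diagonal part is at most $\epsilon$. So there is a set $I$ of at most $2K$ indices with $|E_{ii}|\le\epsilon$ for $i\notin I$.

Let $U_I\subset\mathbb R^p$ be spanned by the columns of $A^*$ and the coordinate vectors indexed by $I$. Then $\dim U_I\le3K$, and every unit vector $v\perp U_I$ satisfies

$$\|A^Tv\|^2=v^TEv\le2\epsilon .$$

Consider the linear map on $\mathcal S$ that projects each column on $U_I^\perp$. Its kernel $\mathcal S_I$ contains $A^*$ and has dimension at most $3K^2$. The image of $A$ has norm at most $\sqrt{2K\epsilon}$. Hence some $A'\in\mathcal S_I$ satisfies $\|A-A'\|\le C\sqrt\epsilon$.

The polynomial $f=\|W_{OD}(\cdot)-W_{OD}(A^*)\|^2$ has degree at most four on $\mathcal S_I$ and an isolated zero at $A^*$. Also $f(A')\le C\epsilon$. The cited theorem gives

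$$\|A'-A^*\|^{27^{K^2}+1}\le C\epsilon,$$

which is trivially true if $\dim\mathcal S_I=0$. There are finitely many sets $I$, so the constants and neighborhoods can be chosen uniformly. The triangle inequality finishes the proof. ∎

### B Proof of Theorem 5.1(ii)

Write $A(t)=A(z(t))$ and $\ell=2^{m^2}$. By Lemma 4.2 and (4.8), $W(A(t))$ has nonzero derivative at $0$. In particular $A'(0)\ne0$. Lemmas 4.2 and 4.4 give three facts.

1. Taking $r=1$, $A^*$ is identified.
2. Taking $r=2$, the derivative of $W_{OD}$ at $A^*$ has kernel $\mathbb RA'(0)$ on $\mathcal S$. The derivative of $W$ does not vanish on this line, so it is injective on $\mathcal S$.
3. For $r\ge2$, an analytic curve in $\mathcal S$ through $A^*$ with nonzero velocity and $W_{OD}-W_{OD}(A^*)=O(s^r)$ exists if and only if $r\le\ell$. Indeed, modulo $s^r$ such curves are the $A(t)$ for which $t^\ell=0$ and $t$ has a nonzero linear term.

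We turn these facts into local coordinates. Fix any inner product on the space of $\eta$. Let $T$ be the range of the derivative of $\eta$ on $\Theta_{\mathcal S}$ at $\theta^*$, and let the unit vector $v_0$ span its kernel. Let $u$ be the orthogonal projection of $\eta(\theta)-\eta^*$ on $T$, and from now on let $t=\langle\theta-\theta^*,v_0\rangle$. By the inverse function theorem, $(u,t)$ are analytic coordinates on $\Theta_{\mathcal S}$ near $\theta^*$. They satisfy

$$\theta-\theta^*=tv_0+O(\|u\|+t^2),\qquad\eta-\eta^*=u+\psi(u,t),\tag{B.1}$$

where $\psi\perp T$ and $\psi$ vanishes to second order at $0$.

By fact 3 applied to the curve $u=0$, the function $\psi(0,t)$ vanishes to order at most $\ell$. Fact 3 also supplies a curve with $r=\ell$. Along it $u(s)=O(s^\ell)$, so $t'(0)\ne0$ and $\psi(0,t(s))=O(s^\ell)$. The order of vanishing is therefore exactly $\ell$. For some nonzero $\psi_0\perp T$,

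$$\psi(u,t)=t^\ell\psi_0+O\big(|t|^{\ell+1}+\|u\|(\|u\|+|t|)\big).\tag{B.2}$$

Since $\psi$ is analytic, near $\theta^*$ we obtain

$$\|\eta-\eta^*\|\asymp\|u\|+|t|^\ell,\qquad\|\partial_t\eta\|\le C\big(\|u\|+|t|^{\ell-1}\big).\tag{B.3}$$

Thus (3.3) holds with exponent $\ell$, and the curve $u=0$ excludes every smaller exponent. ∎

### C Proof of Theorem 5.2

Let $\zeta_n=\|\nabla L_n(\eta^*)\|$, which is $O_P(n^{-1/2})$. Under (D), the Hessian of $L_n$ in $\eta$ converges uniformly on compact sets to a continuous positive definite limit. So, with probability tending to one,

$$cI\preceq\nabla^2L_n\preceq CI\quad\text{on a fixed ball around }\eta^*.\tag{C.1}$$

Put $\epsilon=\|\eta(\hat\theta_n)-\eta^*\|$. The inequality $\mathcal Q_n(\hat\theta_n)\le\mathcal Q_n(\theta^*)$, together with (3.3) and (C.1), gives

$$c\epsilon^2\le\zeta_n\epsilon+Ca_n\epsilon^{1/\ell}.$$

Hence $\epsilon=O_P(\delta_n)$ and $\|\hat\theta_n-\theta^*\|=O_P(\delta_n^{1/\ell})$. This step does not involve $b_n$. With probability tending to one, $\hat\theta_n$ is interior to the ball and its active blocks are nonzero.

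By (C.1), the gradient of $L_n\circ\eta$ at $\hat\theta_n$ is $O_P(\delta_n)$. The assumptions give $\delta_n=o(b_n)$. So, with probability tending to one, this gradient has norm less than $b_n$ on some ball around $\hat\theta_n$ in the whole parameter space. On that ball, setting the inactive blocks to zero lowers the penalty by at least as much as it raises the loss. Since $\hat\theta_n$ is a local minimizer in $\Theta_{\mathcal S}$, it is one in the whole space. ∎

### D Proof of Theorem 5.3

**(i)** We use Le Cam's two-point method [7]. Let $\theta_n$ have coordinates $u=0$ and $t=\delta n^{-1/(2\ell)}$, with factor matrix $A_n$. For large $n$ it has the same active blocks as $\theta^*$.

The logistic loss has bounded second derivative. By (B.3), the Kullback–Leibler divergence between the two samples is at most

$$Cn\|\eta(\theta_n)-\eta^*\|^2\le C\delta^{2\ell}.$$

For small fixed $\delta$, Pinsker's inequality bounds their total variation distance by $1/2$.

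The derivative of $W$ along $v_0$ is nonzero. Therefore

$$\min_Q\|A_nQ-A^*\|\ge c\|W(A_n)-W(A^*)\|\ge c'n^{-1/(2\ell)}.$$

The loss $\min_Q\|\tilde AQ-A\|$ satisfies the triangle inequality. So the events that $\tilde A$ has loss less than $c'n^{-1/(2\ell)}/2$ at $A^*$ and at $A_n$ are disjoint. One of them has probability at most $3/4$ under the corresponding parameter.

**(ii)** In section B, use the inner product given by the Fisher information for $\eta$ at $\eta^*$. Put

$$h=\sqrt n\,u+\sqrt n\,t^\ell\psi_0 .$$

Since $\ell$ is even, $h$ lies in the closed convex cone $\mathcal C=T+[0,\infty)\psi_0$. Every bounded part of $\mathcal C$ is attained for large $n$. By section C and (B.3), the value $\hat h$ at $\hat\theta_n$ is $O_P(1)$.

For bounded $h$, (B.2) gives $\sqrt n(\eta-\eta^*)=h+o(1)$. The change in the penalty, multiplied by $n$, is $O(na_nn^{-1/(2\ell)})=o(1)$. Taylor's formula then gives, uniformly for bounded $h$,

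$$n\big(\mathcal Q_n(\theta)-\mathcal Q_n(\theta^*)\big)=\tfrac12\|h-\Xi_n\|^2-\tfrac12\|\Xi_n\|^2+o_P(1).$$

Here $\Xi_n=-\sqrt n\,\nabla L_n(\eta^*)$, with the gradient taken in the chosen inner product, is asymptotically standard normal.

Let $\Pi$ be the projection on $\mathcal C$. For $h\in\mathcal C$, convexity gives

$$\|h-\Xi_n\|^2\ge\|\Pi\Xi_n-\Xi_n\|^2+\|h-\Pi\Xi_n\|^2.$$

Hence $\hat h=\Pi\Xi_n+o_P(1)$. Taking the component along $\psi_0$ yields $\sqrt n\,\hat t^{\,\ell}\to_d\max(\xi,0)/\|\psi_0\|$. The claim follows from (B.1), with $\kappa=\|\psi_0\|^{-1/\ell}$. ∎

### E Proof of Theorem 5.4

*Choice of weights.* Each active block of $A^*$ has exactly one nonzero entry, and $v_0$ is supported on these entries. So some block norm has nonzero derivative along $v_0$. If the sum of the active block norms also has nonzero derivative, take all $\omega_h=1$. Otherwise change the weight of that one block to $1/2$. By continuity, on $\Theta_{\mathcal S}$ near $\theta^*$,

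$$\Big|\partial_t\sum_h\lambda_h\|\theta_h\|\Big|\ge ca_n.\tag{E.1}$$

*An error bound without the support restriction.* The map $(\rho,Q)\mapsto B(\rho)Q$ is an injective immersion, because $\rho$ can be read from the row norms and $B(\rho)$ has rank $K$. Near $A^*$ its image is a manifold $\mathcal M$. By Lemma 4.3 with $r=2$, the tangent space of $\mathcal M$ at $A^*$ is the kernel of the derivative of $W_{OD}$ on $\mathbb R^{p\times K}$. This derivative is therefore uniformly injective on the normal spaces of $\mathcal M$ near $A^*$.

Take the point of $\mathcal M$ nearest to $A$. This shows that every $\theta$ near $\theta^*$ has a companion $\tilde\theta$, not necessarily in $\Theta_{\mathcal S}$, with

$$\eta(\tilde\theta)=\eta^*,\qquad\|\theta-\tilde\theta\|\le C\epsilon,\qquad\text{where }\epsilon=\|\eta(\theta)-\eta^*\|.\tag{E.2}$$

*Stationarity.* Work on the event where (C.1) holds and $\zeta_n\le b_n$. Its probability tends to one. Suppose that $\theta\in U\cap\Theta_{\mathcal S}$ is a local minimizer of $\mathcal Q_n$, and put $\mu=\nabla L_n(\eta(\theta))$. Then $\|\mu\|\le\zeta_n+C\epsilon$.

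The penalty is $Cb_n$-Lipschitz, so $\|D\eta(\theta)^T\mu\|\le Cb_n$, with the derivative taken on the whole parameter space. By (E.2),

$$\eta(\theta)-\eta^*=D\eta(\theta)(\theta-\tilde\theta)+O(\epsilon^2).$$

Combining these facts with (C.1) gives

$$c\epsilon^2-\zeta_n\epsilon\le\langle\mu,\eta(\theta)-\eta^*\rangle\le Cb_n\epsilon+C(\zeta_n+\epsilon)\epsilon^2 .$$

For a small fixed $U$ and large $n$, the last term is at most $c\epsilon^2/2$. Hence $\epsilon\le Cb_n$ and $\|\mu\|\le Cb_n$. By (B.3), $\|u\|+|t|^\ell\le Cb_n$, and so

$$|\partial_t(L_n\circ\eta)|\le\|\mu\|\,\|\partial_t\eta\|\le Cb_n^{\,2-1/\ell}.$$

The objective is smooth on $U\cap\Theta_{\mathcal S}$, so $\partial_t\mathcal Q_n=0$ at $\theta$. With (E.1) this forces $a_n\le Cb_n^{2-1/\ell}$, which is false for large $n$. ∎
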